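# Worst-case complexity of the viscosity curve for the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

The viscosity modification of the proximal-gradient method approaches a solution of the lasso along a continuous curve. We count the sign patterns and breakpoints of this curve, in the worst case over $m\times n$ matrices, data vectors and admissible constant step sizes. For fixed $m$, both numbers are $\Theta(n^m)$ when the contraction is zero, in which case the curve is the elastic net path in the ridge parameter. They are $\Theta(n^{m+1})$ for constant contractions, and $\Theta(n^{m+r+1})$ for affine contractions with rank at most a fixed $r$ and coefficient at most a fixed $\rho\in(0,1)$. For $m\ge n$, the largest numbers of patterns in the first two cases are exactly $3^{n-1}$ and $3^n$. The pattern counts extend to the $Q$-lasso. For the zero contraction and sufficiently slowly varying weights, the lower bound also holds for the iterates.

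**Keywords:** lasso; $Q$-lasso; viscosity approximation; elastic net; regularization path; lower bound

## 1 Introduction

Given an $m\times n$ matrix $A$, a vector $b\in\mathbb R^m$ and $\gamma>0$, the lasso [1] asks for a minimizer of

$$F(x)=\frac12\|Ax-b\|^2+\gamma\|x\|_1. \tag{1.1}$$

The $Q$-lasso [2] replaces $b$ by $P_QAx$, where $P_Q$ is the projection onto a nonempty closed convex set $Q\subset\mathbb R^m$. In sparse recovery, $m$ is usually much smaller than $n$.

Call a step size $\lambda>0$ *admissible* if $\lambda\|A\|^2\le2$. The proximal-gradient operator

$$Vx=\operatorname{prox}_{\lambda\gamma\|\cdot\|_1}\big(x+\lambda A^T(b-Ax)\big)$$

is then nonexpansive, and its fixed points are the minimizers of $F$. Building on the viscosity method of Moudafi [3] and Xu [4], Tian and Gong [5] chose a contraction $h$ and studied the *viscosity curve*

$$x_t=th(x_t)+(1-t)Vx_t,\qquad 0<t<1, \tag{1.2}$$

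and the iteration

$$x^{l+1}=\alpha_lh(x^l)+(1-\alpha_l)Vx^l. \tag{1.3}$$

They proved that $x_t$ is continuous in $t$ and converges to a solution as $t\to0$. They also proved that (1.3) has the same limit if $\alpha_l\to0$, $\sum\alpha_l=\infty$ and $\sum|\alpha_{l+1}-\alpha_l|<\infty$. Their step size may vary; we keep it constant.

For the lasso one may hope for more than continuity. If the curve consisted of a few explicit pieces, it could be followed exactly to its limit, as the path in $\gamma$ is followed by LARS [6]. When $h=0$, the point $x_t$ is the elastic net estimator [7]

$$x_t=\arg\min_x\Big\{F(x)+\frac\mu2\|x\|^2\Big\},\qquad \mu=\frac{t}{\lambda(1-t)}; \tag{1.4}$$

this fixed point description appears in [8]. The question therefore includes the complexity of the elastic net path in its ridge parameter.

Mairal and Yu [9] proved that the lasso path in $\gamma$ has exactly $(3^n+1)/2$ segments in the worst case. Gärtner, Jaggi and Maria [10] gave an exponential lower bound for support vector machines. Both results concern piecewise linear paths and matrices whose two dimensions are comparable. Balcan *et al.* [11] showed that the elastic net solution is piecewise rational in $(\gamma,\mu)$, with at most $n3^n$ algebraic boundary curves. We know of no earlier matching bounds in the ridge direction, or for a nonzero contraction.

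In this paper we obtain the following bounds on the largest number of sign patterns of $Vx_t$. The maximum is over $A$, $b$, admissible $\lambda$, and $h$ in the indicated class.

| Contraction | $d$ | Lower bound | Upper bound | Range |
|---|---|---|---|---|
| $h=0$ | $m$ | $(n/d)^d$ | $(2en/d)^d$ | $n\ge d$ |
| $h$ constant | $m+1$ | $(n/d)^d$ | $(2en/d)^d$ | $n\ge d$ |
| $h(x)=u+Bx$, $\operatorname{rank}B\le r$, $\lVert B\rVert\le\rho$ | $m+r+1$ | $(\rho^2n/(7d))^d$ | $(2en/d)^d$ | $n\ge18d/\rho^2$ |

For breakpoints, subtract one from the lower bounds and multiply the upper bounds by $2d^2$. For $m\ge n$, the first two pattern maxima are exactly $3^{n-1}$ and $3^n$.

For fixed $m$, the lasso path of a generic matrix has only $O(n^{\lfloor m/2\rfloor})$ patterns (Remark 3.7). Thus even the simplest viscosity term at least doubles the exponent.

Our examples nest oscillations on different scales, as in [9, 12]. The device of composing sawtooth functions comes from the study of neural networks [13, 14]. Here each level of the composition must be realized by one row of a least-squares problem, in which every level also acts back on the preceding one.

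## 2 Preliminaries

Dividing $x$ and $b$ by $\gamma$ and replacing $h$ by $h(\gamma\,\cdot)/\gamma$, we may assume that $\gamma=1$. Let $S(a)=\operatorname{sgn}(a)(|a|-1)_+$, applied to vectors coordinatewise, so that $S=(I+\partial\|\cdot\|_1)^{-1}$. Along the curve (1.2) we write

$$\tau=\frac t\lambda,\qquad \mu=\frac{\tau}{1-t},\qquad s_t=\tau h(x_t)+A^T(b-Ax_t). \tag{2.1}$$

**Definition 2.1** The *pattern* at $t$ is $\operatorname{sgn}(Vx_t)\in\{-1,0,1\}^n$. It is *strict* at $t$ if no coordinate of $s_t$ equals $\pm1$. A *breakpoint* is a point of $(0,1)$ in no neighborhood of which the pattern is constant.

For $h=0$, the pattern is the sign vector of $x_t$ itself.

**Lemma 2.2** *A point $x$ equals $x_t$ if and only if*

$$x=th(x)+\mu^{-1}S\big(\tau h(x)+A^T(b-Ax)\big).$$

*Moreover, $\tau Vx_t=S(s_t)$.*

*Proof* Put $y=(x-th(x))/(1-t)$. Then $x=x_t$ means $y=Vx$, that is,

$$(x-y)/\lambda+A^T(b-Ax)\in\partial\|\cdot\|_1(y).$$

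We have $x-y=t(h(x)-y)$, and the subdifferentials at $y$ and $\tau y$ coincide. So the inclusion is equivalent to $\tau y=S(\tau h(x)+A^T(b-Ax))$. □

For $h=0$, the lemma says that $-\mu x_t\in\partial F(x_t)$, which gives (1.4). Since the curve is continuous [5, Proposition 3.3], a strict pattern persists on an open interval. A curve with $N$ distinct strict patterns therefore has at least $N-1$ breakpoints.

**Lemma 2.3** *Let $c\in\mathbb R^n$.*

(i) *For all $\mu>0$ and $\tau\in\mathbb R$, the equation*

$$\mu(\theta-b)+AS(\tau c+A^T\theta)=0 \tag{2.2}$$

*has a unique solution $\theta(\mu,\tau)$, which is continuous in $(\mu,\tau)$.*

(ii) *If $h\equiv u$ and $c=(I-\lambda A^TA)u$, then, with the notation* (2.1),

$$s_t=\tau c+A^T\theta(\mu,\tau),\qquad x_t=tu+\mu^{-1}S(s_t).$$

*Proof* (i) The left side of (2.2) is jointly continuous, and it is the gradient of the $\mu$-strongly convex function

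$$\theta\mapsto\frac\mu2\|\theta-b\|^2+\frac12\|S(\tau c+A^T\theta)\|^2. \tag{2.3}$$

This gives existence, uniqueness and continuity.

(ii) Put $\theta=\theta(\mu,\tau)$, $s=\tau c+A^T\theta$ and $x=tu+\mu^{-1}S(s)$. By (2.2), $b-Ax=\theta-tAu$. Hence $\tau u+A^T(b-Ax)=s$, and Lemma 2.2 applies. □

Put

$$R(n,d)=\sum_{i=0}^d2^i\binom ni.$$

Then $R(n,d)\le(2en/d)^d$ for $1\le d\le n$. The next lemma is the usual counting argument for hyperplane arrangements.

**Lemma 2.4** *At most $n$ pairs of parallel hyperplanes divide $\mathbb R^d$ into at most $R(n,d)$ open cells. The sum of the numbers of facets of these cells is at most $2dR(n,d)$.*

*Proof* We use induction, starting from $R(0,d)=R(n,0)=1$. Each hyperplane is divided by the pairs not parallel to it into at most $R(n-1,d-1)$ regions. So the number of cells is at most $R(n-1,d)+2R(n-1,d-1)=R(n,d)$.

Every facet is the closure of such a region, and each region borders two cells. The required sum is thus at most

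$$4nR(n-1,d-1)=2\sum_{i=1}^di2^i\binom ni\le2dR(n,d).\qquad\square$$

We also use two standard facts.

**Lemma 2.5** *If the range of a continuous real function on a compact interval contains a compact interval $J$, then some compact subinterval is mapped onto $J$.*

**Lemma 2.6** (see [5, Lemma 2.5]) *Suppose that $a_l\ge0$ and $a_{l+1}\le(1-\beta_l)a_l+\beta_l\varepsilon_l$, where $\beta_l\in(0,1)$, $\sum\beta_l=\infty$ and $\varepsilon_l\to0$. Then $a_l\to0$.*

## 3 Complexity of the viscosity curve

We begin with the upper bounds. For $h=0$, piecewise rationality is already known from [11].

**Proposition 3.1** *Let $\lambda$ be admissible, let $U$ be the linear span of $h(\mathbb R^n)$, and put $d=m+\dim U$.*

(i) *The curve has at most $R(n,d)$ patterns.*

(ii) *If $h$ is affine, the curve has at most $2d^2R(n,d)$ breakpoints, and it is rational in $t$ on each interval without breakpoints.*

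(iii) *If $h=0$, the curve has at most $3^{n-1}$ patterns.*

*Proof* (i) For $\zeta=(\theta,p)\in\mathbb R^m\times U$, put $s(\zeta)=p+A^T\theta$. By Lemma 2.2, the pattern at $t$ is $\operatorname{sgn}S(s(\zeta_t))$, where

$$\zeta_t=\big(b-Ax_t,\ \tau h(x_t)\big).$$

The equations $s_j(\zeta)=\pm1$ define at most $n$ pairs of parallel hyperplanes, and $\operatorname{sgn}S(s(\zeta))$ is constant on each cell. For small $\varepsilon>0$, the point $(1-\varepsilon)\zeta_t$ lies in a cell and has the same pattern as $\zeta_t$. Now apply Lemma 2.4.

(ii) Write $h(x)=u+Bx$. Fix a cell $C$ with pattern $\sigma$, and let $D=\operatorname{diag}(|\sigma_j|)$. On $\overline C$ we have $S(s(\zeta))=Ds(\zeta)-\sigma$. Consider the system

$$t\theta+A(tx)=tb,\qquad \lambda p-B(tx)=tu, \tag{3.1}$$

in which $x$ is defined by

$$tx=\lambda\big[tp+(1-t)(Ds(\zeta)-\sigma)\big].$$

This is a square linear system for $\zeta\in\mathbb R^m\times U$. Its coefficients and right side are affine in $t$.

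The system is nonsingular for $0<t<1$. Indeed, take a solution of the homogeneous system and put $y=Ds(\zeta)/\tau$. Then $\theta=-Ax$, $p=\tau Bx$, and

$$x=tBx+(1-t)y,\qquad ty=D(tBx-\lambda A^TAx).$$

Since $Dy=y$, these equations give $y=D(I-\lambda A^TA)x$. Hence $\|x\|\le(t\|B\|+1-t)\|x\|$, so $x=0$ and $\zeta=0$.

Let $\zeta_C(t)$ solve (3.1). By Lemma 2.2, $\zeta_C(t)=\zeta_t$ whenever either point lies in $\overline C$. For each facet of $C$, evaluate its defining affine function at $\zeta_C(t)$. By Cramer's rule, the result either vanishes identically or has at most $d$ zeros in $(0,1)$. Let $E$ be the set of all these isolated zeros, over all cells and facets. Lemma 2.4 gives $|E|\le2d^2R(n,d)$.

Let $t_0\notin E$, and choose $C$ with $\zeta_{t_0}\in\overline C$. Each facet inequality for $\zeta_C(t)$ is either strict at $t_0$ or an equality for all $t$. So, for $t$ near $t_0$, the point $\zeta_C(t)$ stays in the relative interior of one face of $\overline C$, and it equals $\zeta_t$. Each hyperplane of the arrangement either contains this face or misses its relative interior. Thus $t_0$ is not a breakpoint.

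On an interval without breakpoints the pattern is constant. There $\zeta_t=\zeta_C(t)$ for a single cell $C$, and $x_t$ is rational.

(iii) If some $x_t$ is zero, then $V0=0$ and the whole curve is zero. Otherwise let $x,x'$ be points of the curve with parameters $\mu,\mu'$. Since $-\mu x\in\partial F(x)$ and $-\mu'x'\in\partial F(x')$, monotonicity gives

$$(\mu+\mu')\langle x,x'\rangle\ge\mu\|x\|^2+\mu'\|x'\|^2>0.$$

So any two patterns agree in some coordinate.

We finish with the classical argument for intersecting families. Identify $\{-1,0,1\}^n$ with $\mathbb Z_3^n$. The subgroup generated by $(1,\dots,1)$ has $3^{n-1}$ cosets, and distinct members of a coset differ in every coordinate. Each coset therefore contains at most one pattern. □

The next proposition is the main construction. In it, $\mu$ and $\tau$ are independent parameters.

**Proposition 3.2** *Let $\nu\ge0$, $k_0\ge0$ and $k_1,\dots,k_\nu\ge1$ be integers, and put*

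$$N=(k_0+1)\prod_{i=1}^\nu(2k_i+1).$$

*There exist a matrix $A$ with $\nu$ rows and $k_0+\dots+k_\nu$ columns, vectors $b,c$, and a linear functional $\ell$ with the following property.*

*Let $(\mu,\tau)$ be a continuous map from a compact interval $T$ into $[\frac14,2]\times[\frac12,\frac32]$ with $\tau(T)=[\frac12,\frac32]$. Put $s=\tau c+A^T\theta(\mu,\tau)$. Then:*

(i) *There are $N$ compact subintervals of $T$ on which no coordinate of $s$ equals $\pm1$ and on which $\operatorname{sgn}S(s)$ takes $N$ distinct constant values.*

(ii) *If $\nu\ge1$, then on each of $N(2k_\nu-2)/(2k_\nu+1)$ of these subintervals, $\ell(S(s))$ takes both a value $\ge7$ and a value $\le-7$.*

*Proof* Let $\delta>0$ be small. The required smallness, and all constants in $O(\cdot)$, depend only on $k_0,\dots,k_\nu$.

*Step 1: sawtooth functions.* For $0\le i\le\nu$ and $1\le j\le k_i+1$, put

$$\delta_i=\delta^{4^i},\qquad \xi_{ij}=1+(j-1)\delta_i\le\tfrac32.$$

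Define

$$\chi_i(a)=\sum_{j=1}^{k_i}\omega_{ij}S(a/\xi_{ij}),$$

choosing the coefficients successively so that $\chi_i(\xi_{i,j+1})=8(-1)^j$ for $1\le j\le k_i$. The function $\chi_i$ is odd and piecewise linear, and it vanishes on $[-1,1]$. Its slopes have modulus at most $16/\delta_i$. The jump of the slope at $\xi_{ij}$ is $\omega_{ij}/\xi_{ij}$, so

$$\omega_{ij}=O(1/\delta_i). \tag{3.2}$$

Let $q_0=\frac34$ and $q_i=0$ for $i\ge1$, and put

$$\phi_i(a,\mu)=\mu(a-q_i)+\chi_i(a).$$

Define the intervals

$$J_{00}=[\tfrac58,\tfrac78],\qquad J_{ij}=\Big[\xi_{ij}+\frac{\delta_i}{256},\ \xi_{i,j+1}-\frac{\delta_i}{256}\Big]\quad(1\le j\le k_i).$$

For $i\ge1$, also put $J_{i0}=[-\frac12,\frac12]$ and $J_{i,-j}=-J_{ij}$. There are $k_0+1$ intervals at level $0$ and $2k_i+1$ at level $i\ge1$. Each has the following property.

**(P)** At one endpoint of $J_{ij}$ we have $\phi_i\ge\frac1{32}$ for all $\mu\in[\frac14,2]$. At the other we have $\phi_i\le-\frac1{32}$ for all such $\mu$.

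For $j=0$ this holds because $\chi_i$ vanishes on the interval. For $j\ge1$, the term $\mu(a-q_i)$ lies in $[\frac1{16},3]$. At the left endpoint of $J_{i1}$ we have $\chi_i=-\frac1{32}$. At each of the other endpoints, $|\chi_i|\ge7$ and $\chi_i$ has the sign of its value at the nearest knot. This proves (P) for $j\ge1$, and oddness gives it for $j<0$.

*Step 2: the data.* For $z=(z_0,\dots,z_\nu)$, with the convention $z_{\nu+1}=0$, put

$$s_{ij}(z)=\frac{z_i}{\xi_{ij}}+\delta_i^3\omega_{ij}z_{i+1}\qquad(0\le i\le\nu,\ 1\le j\le k_i),$$

$$G(z)=\frac12\sum_{i=0}^\nu\delta_i\big(z_i-q_i+\delta_i^2z_{i+1}\big)^2.$$

Set $z_0=\tau$ and $z'=(z_1,\dots,z_\nu)$. The linear forms in the terms with $i\ge1$ form a nonsingular triangular system, so the Hessian of $G$ in $z'$ is positive definite. Completing the square gives

$$G(z)=\tfrac12\|Mz'+\tau g-b\|^2+G_0(\tau),$$

where $M$ is an invertible matrix and $g,b\in\mathbb R^\nu$.

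Put $\theta=Mz'+\tau g$. The vector $(s_{ij}(z))$ is linear in $(\tau,\theta)$, and we define $A$ and $c$ by writing it as $\tau c+A^T\theta$. By (2.3), the point $\theta(\mu,\tau)$ corresponds to the minimizer over $z'$ of

$$\mu G(z)+\frac12\sum_{i,j}S(s_{ij}(z))^2. \tag{3.3}$$

From now on $z'$ is this minimizer. Thus $z$ is a continuous function on $T$.

*Step 3: each level drives the next.* For $1\le i\le\nu$, differentiating (3.3) in $z_i$ gives

$$\begin{aligned}
0={}&\mu\delta_i(z_i+\delta_i^2z_{i+1})+\mu\delta_{i-1}^3(z_{i-1}-q_{i-1}+\delta_{i-1}^2z_i)\\
&+\sum_j\xi_{ij}^{-1}S(s_{ij})+\delta_{i-1}^3\sum_j\omega_{i-1,j}S(s_{i-1,j}).
\end{aligned}$$

Let $W=\max\{2,|z_1|,\dots,|z_\nu|\}$. By (3.2), at every level,

$$s_{ij}=z_i/\xi_{ij}+O(\delta_i^2W). \tag{3.4}$$

Since $S$ is $1$-Lipschitz and $\delta_i=\delta_{i-1}^4$, it follows that

$$\psi_i(z_i)+\delta_{i-1}^3\phi_{i-1}(z_{i-1},\mu)=O(\delta_{i-1}^4W), \tag{3.5}$$

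where

$$\psi_i(a)=\sum_{j=1}^{k_i}\xi_{ij}^{-1}S(a/\xi_{ij}).$$

The function $\psi_i$ is odd and nondecreasing, and $|\psi_i(a)|\ge|a|-1$.

By (3.2), $\phi_{i-1}(z_{i-1},\mu)=O(W/\delta_{i-1})$. So (3.5) gives $|z_i|-1\le O(\delta^2W)$ for all $i\ge1$. If $W>2$, this would imply $W/2\le O(\delta^2W)$, which is false for small $\delta$. Hence $W=2$.

Suppose now that $\phi_{i-1}(z_{i-1},\mu)\le-\frac1{32}$. Then (3.5) gives

$$\psi_i(z_i)\ge\frac{\delta_{i-1}^3}{32}-O(\delta_{i-1}^4)>k_i^2\delta_i\ge\psi_i(\xi_{i,k_i+1}),$$

so $z_i>\xi_{i,k_i+1}$. In the same way, $\phi_{i-1}(z_{i-1},\mu)\ge\frac1{32}$ implies $z_i<-\xi_{i,k_i+1}$.

Together with (P), this proves the following: if $z_{i-1}$ maps a subinterval of $T$ onto one of the intervals of level $i-1$, then the range of $z_i$ on that subinterval contains every interval of level $i$.

*Step 4: counting.* Choose one interval $J_{i,j_i}$ at each level; there are $N$ choices. Step 3 and Lemma 2.5 give compact intervals $T\supset T_0\supset\dots\supset T_\nu$ with $z_i(T_i)=J_{i,j_i}$.

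On $T_\nu$, each $|z_i|$ is at distance at least $\delta_i/256$ from every $\xi_{ij}$, while the error in (3.4) is $O(\delta_i^2)$. Therefore no $s_{ij}$ equals $\pm1$ there, and

$$\operatorname{sgn}S(s_{ij})=\begin{cases}\operatorname{sgn}(j_i),&j\le|j_i|,\\0,&j>|j_i|.\end{cases}$$

These patterns are distinct, which proves (i).

For (ii), take $\ell(x)=\sum_j\omega_{\nu j}x_{\nu j}$. Since $z_{\nu+1}=0$, we have $\ell(S(s))=\chi_\nu(z_\nu)$. By Step 1, this takes the required values on $T_\nu$ whenever $|j_\nu|\ge2$. □

**Theorem 3.3** *Let $h=0$.*

(i) *If $1\le m\le n$, there exist $A\in\mathbb R^{m\times n}$ and $b$ such that, for every admissible $\lambda$, the curve has at least $(n/m)^m$ strict patterns. For fixed $m$, the largest numbers of patterns and of breakpoints are both $\Theta(n^m)$.*

(ii) *If $m\ge n$, the largest number of patterns is exactly $3^{n-1}$, and it is attained with strict patterns.*

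*Proof* The upper bounds follow from Proposition 3.1. For the lower bounds, let $m\le n$ and $k=\lfloor n/m\rfloor$. Apply Proposition 3.2 with

$$\nu=m-1,\qquad k_1=\dots=k_\nu=k,\qquad k_0=n-1-(m-1)k.$$

Then $k_0+1\ge n/m$ and $2k+1\ge n/m$, so $N\ge(n/m)^m$. If $m=n$, then $N=3^{n-1}$.

With $A,b,c$ from that proposition, consider the $m\times n$ lasso with data

$$\widetilde A=\begin{pmatrix}\kappa&c^T\\0&A\end{pmatrix},\qquad \widetilde b=\begin{pmatrix}\kappa^2\\b\end{pmatrix},\qquad\kappa>8.$$

By Lemma 2.3, its vector $s_t$ equals $(\kappa\theta_0,\ \theta_0c+A^T\theta)$, where $\widetilde\theta=(\theta_0,\theta)$ is the unique solution of

$$\mu(\widetilde\theta-\widetilde b)+\widetilde AS(\widetilde A^T\widetilde\theta)=0.$$

The last $\nu$ equations say that $\theta=\theta(\mu,\theta_0)$. The first equation then reads

$$\mu(\theta_0-\kappa^2)+\kappa S(\kappa\theta_0)+\big\langle c,S\big(\theta_0c+A^T\theta(\mu,\theta_0)\big)\big\rangle=0.$$

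For $\mu\in[\frac14,2]$ and $\theta_0\in[\frac18,3]$, the left side equals $\kappa^2(\theta_0-\mu)-\kappa+O(1)$, uniformly as $\kappa\to\infty$. For large $\kappa$ it changes sign between $\theta_0=\mu-\frac18$ and $\theta_0=\mu+\frac18$. By uniqueness, the solution satisfies $|\theta_0(\mu)-\mu|<\frac18$.

The continuous function $\theta_0$ therefore maps a subinterval of $[\frac14,2]$ onto $[\frac12,\frac32]$. Proposition 3.2, applied to the map $\mu\mapsto(\mu,\theta_0(\mu))$, gives $N$ strict patterns. They all occur on the curve, because $\mu=t/(\lambda(1-t))$ ranges over $(0,\infty)$. For $m>n$, append zero rows to the example with $m=n$. □

**Theorem 3.4** *Let $h$ range over the constant maps.*

(i) *If $1\le m<n$, there exist $A\in\mathbb R^{m\times n}$, $b$, an admissible $\lambda$ and a constant $h$ whose curve has at least $(n/(m+1))^{m+1}$ strict patterns. For fixed $m$, the largest numbers of patterns and of breakpoints are both $\Theta(n^{m+1})$.*

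(ii) *If $m\ge n$, some curve has all $3^n$ patterns, and each occurs as a strict pattern.*

*Proof* The upper bounds follow from Proposition 3.1 with $d\le m+1$.

For (i), apply Proposition 3.2 with $\nu=m$, $k_1=\dots=k_m=\lfloor n/(m+1)\rfloor$ and $k_0=n-mk_1$. Then $N\ge(n/(m+1))^{m+1}$. For (ii), take $\nu=n$, $k_0=0$ and $k_1=\dots=k_n=1$, and append zero rows if necessary. Then $N=3^n$.

In either case choose $0<\lambda\le\frac16$ with $\lambda\|A\|^2<1$, and put

$$h\equiv u=(I-\lambda A^TA)^{-1}c.$$

For $t\in[\lambda/2,3\lambda/2]$, the parameter $\tau$ covers $[\frac12,\frac32]$, and $\mu=\tau/(1-t)$ lies in $[\frac12,2]$. Lemma 2.3(ii) and Proposition 3.2 give $N$ strict patterns. □

To treat affine contractions, we say that a curve has *$N$ oscillating patterns* if there are a linear functional $\ell$ and $N$ compact subintervals of $(0,1)$ such that:

- the pattern is strict and constant on each subinterval, and these $N$ patterns are distinct;
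- $\ell(x_t)$ takes both positive and negative values on each subinterval.

**Lemma 3.5** *Let $0<\rho<1$, let $k\ge4$ be an integer, and put $K=\lfloor k/\rho^2\rfloor+1$. Suppose that $h(x)=u+Bx$, that $\|B\|<\rho$, and that the curve has $N$ oscillating patterns. After appending $K+k$ zero columns to $A$, one can choose an affine contraction whose curve has $(k-3)N$ oscillating patterns. Its linear part has norm less than $\rho$ and rank at most $\operatorname{rank}B+1$.*

*Proof* Let $T_1,\dots,T_N$ be the given subintervals. After scaling $\ell$, the range of $\ell(x_t)$ on each of them contains $[0,k]$. Choose $\beta$ so that $\tau\beta>1$ on their union.

Denote the new variables by $v\in\mathbb R^K$ and $w\in\mathbb R^k$, and let $\bar v$ be the mean of the coordinates of $v$. For $\varepsilon>0$, define

$$\widetilde h(x,v,w)=\Big(h(x),\ \ \beta\mathbf 1,\ \ \big(\beta+\lambda-\bar v+\varepsilon(\ell(x)-j)\big)_{j=1}^k\Big).$$

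The rank of the linear part increases by at most one. At $\varepsilon=0$ its norm is $\max\{\|B\|,\sqrt{k/K}\}<\rho$, so the norm stays below $\rho$ for small $\varepsilon$. The step size remains admissible, and the first component of the new curve is $x_t$.

By Lemma 2.2, a coordinate with a zero column equals $ta+\mu^{-1}S(\tau a)$, where $a$ is the corresponding component of $\widetilde h$. Its coordinate in $s_t$ is $\tau a$. On $\bigcup T_i$, every coordinate of $v$ therefore equals $\beta+\lambda-1/\tau$.

It follows that the coordinate of $s_t$ belonging to $w_j$ is $1+\tau\varepsilon(\ell(x_t)-j)$. This is positive on $\bigcup T_i$ for small $\varepsilon$, and so

$$w_j=\lambda+t\varepsilon(\ell(x_t)-j)+(1-t)\varepsilon(\ell(x_t)-j)_+ .$$

Let $\chi(a)=\sum_{j=1}^k\omega_j(a-j)_+$ be the piecewise linear function that vanishes outside $(1,k)$ and equals $(-1)^j$ at $j=2,\dots,k-1$. Since it vanishes for $a\ge k$, we have $\sum\omega_j=\sum j\omega_j=0$. Hence

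$$\sum_{j=1}^k\omega_jw_j=(1-t)\varepsilon\,\chi(\ell(x_t)). \tag{3.6}$$

For each $i$ and each $j\in\{2,\dots,k-2\}$, choose a subinterval of $T_i$ that $\ell(x_t)$ maps onto $[j+\frac14,j+\frac34]$. There the pattern is strict, and its $w$-part consists of $j$ ones followed by zeros. The linear functional (3.6) takes both signs there. This gives $(k-3)N$ oscillating patterns. □

**Theorem 3.6** *Let $m\ge1$, $r\ge0$, $0<\rho<1$ and $d=m+r+1$. Let $h$ range over the maps $u+Bx$ with $\operatorname{rank}B\le r$ and $\|B\|\le\rho$. If $n\ge18d/\rho^2$, there exist $A\in\mathbb R^{m\times n}$, $b$, an admissible $\lambda$ and such an $h$ whose curve has at least*

$$\Big(\frac{\rho^2n}{7d}\Big)^d$$

*strict patterns. For fixed $m,r,\rho$, the largest numbers of patterns and of breakpoints are both $\Theta(n^{m+r+1})$.*

*Proof* The upper bounds follow from Proposition 3.1, since $\dim U\le r+1$.

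Put $k=\lfloor\rho^2n/(3d)\rfloor\ge6$. Use the construction of Theorem 3.4 with $k_0=\dots=k_m=k$. For the functional of Proposition 3.2, Lemma 2.3(ii) gives

$$\ell(x_t)=t\ell(u)+\mu^{-1}\ell(S(s_t)).$$

On the relevant interval, $t\le3\lambda/2$ and $\mu\le2$. Also $u\to c$ as $\lambda\to0$. So for small $\lambda$, Proposition 3.2(ii) gives

$$(k+1)(2k+1)^{m-1}(2k-2)\ge(k-3)^{m+1}$$

oscillating patterns.

Applying Lemma 3.5 $r$ times yields at least $(k-3)^d$ strict patterns. The number of columns is at most $3dk/\rho^2\le n$. Pad with zero columns and zero components of $h$ to reach $n$. Finally, $k\ge6$ implies $k-3\ge\frac37(k+1)\ge\rho^2n/(7d)$. □

In particular, take $m=1$ and $d=\lfloor\rho^2n/18\rfloor\ge2$. Then an affine contraction with coefficient at most $\rho$ can produce $2^d$ patterns for a lasso with a single observation. So some restriction on $h$, such as bounded rank, is needed for a polynomial bound.

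**Remark 3.7** For $h=0$ and fixed $\mu$, the vector $s_t$ depends continuously on $(A,b)$. The lower bounds of Theorem 3.3 therefore hold on an open set of data.

For a generic matrix with columns $a_j$, any hyperplane missing the origin meets the set $\{\pm a_j\}$ in affinely independent points. If $x\ne0$ solves (1.1), the points $\operatorname{sgn}(x_j)a_j$ with $x_j\ne0$ lie on the supporting hyperplane $\langle\,\cdot\,,b-Ax\rangle=\gamma$ of $\operatorname{conv}\{\pm a_j\}$. Hence they are the vertices of a face. For fixed $m$, the upper bound theorem [15] shows that this polytope has $O(n^{\lfloor m/2\rfloor})$ faces. The same bound thus holds for the lasso patterns of a generic matrix, over all $b$ and $\gamma$ together.

## 4 An application to the iterative algorithm and the Q-lasso

We first show that the patterns of Theorem 3.3 also occur in the iteration (1.3).

**Theorem 4.1** *Let $h=0$ and $x^0=0$, and suppose that the curve of $(A,b)$ has $N$ strict patterns. Each of them is the sign vector of an iterate of* (1.3) *in either of the following cases:*

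(i) *$\lambda$ is any admissible step size, $\alpha_l=a/(l+1+a)$, and $a$ is sufficiently large;*

(ii) *$\{\alpha_l\}\subset(0,1)$ is any given nonincreasing null sequence with $1/\alpha_{l+1}-1/\alpha_l\to0$, and $\lambda$ is sufficiently small.*

Case (ii) includes $\alpha_l=(l+2)^{-p}$ with $0<p<1$. In both cases $1/\alpha_l=O(l)$, so the weights satisfy the convergence conditions of [5].

*Proof* Let $x^*$ minimize $F$, and put $\Gamma=2\|x^*\|$. By induction, $\|x^l-x^*\|\le\|x^*\|$. Thus $\|x^l\|\le\Gamma$ and $\|Vx^l\|\le\Gamma$, independently of $\lambda$. Put

$$\Delta_l=\frac{\|x^{l+1}-x^l\|}{\alpha_l},\qquad \eta_l=\frac1{\alpha_{l+1}}-\frac1{\alpha_l},\qquad \mu_l=\frac{\alpha_l}{\lambda(1-\alpha_l)}.$$

We have

$$x^{l+2}-x^{l+1}=(1-\alpha_l)(Vx^{l+1}-Vx^l)+(\alpha_l-\alpha_{l+1})Vx^{l+1}.$$

Since $\alpha_l/\alpha_{l+1}=1+\eta_l\alpha_l$, it follows that

$$\Delta_{l+1}\le(1-\alpha_l/2)\Delta_l+\Gamma\eta_l\alpha_l\qquad\text{whenever }\eta_l\le\tfrac12. \tag{4.1}$$

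In case (i), $\eta_l=1/a$ and $\Delta_0\le\Gamma/a$. For $a\ge2$, induction gives $\Delta_l\le2\Gamma/a$ for all $l$.

In case (ii), (4.1) holds from an index $l_0$ that does not depend on $\lambda$, and $\Delta_{l_0}\le2\Gamma/\alpha_{l_0}$. Applying Lemma 2.6 to the majorizing recursion shows that $\Delta_l\to0$, uniformly in admissible $\lambda$.

Next let $y=Vx^l$, so that $x^l-y=x^l-x^{l+1}-\alpha_ly$. The argument of Lemma 2.2 gives

$$\frac{\alpha_l}{\lambda}\,y=S(s^l),\qquad s^l=A^T(b-Ax^l)+\frac{x^l-x^{l+1}}{\lambda}.$$

In particular, $\operatorname{sgn}x^{l+1}=\operatorname{sgn}S(s^l)$.

The map $(1-\alpha_l)V$ is a $(1-\alpha_l)$-contraction with fixed point $x_{\alpha_l}$, so $\|x^l-x_{\alpha_l}\|\le\Delta_l$. By (1.4), $s_t$ is a continuous function $s(\mu)$ of $\mu$ alone. Consequently,

$$\|s^l-s(\mu_l)\|\le(\|A\|^2+\mu_l)\Delta_l. \tag{4.2}$$

Fix $\mu_*$ at which one of the strict patterns occurs. The numbers $1/\mu_l=\lambda(1/\alpha_l-1)$ tend to infinity. Their initial value and their increments tend uniformly to zero as $a\to\infty$ in case (i), or as $\lambda\to0$ in case (ii). We can therefore choose indices $l$ along which $\mu_l\to\mu_*$. In case (ii), these indices tend to infinity.

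In both cases $\Delta_l\to0$ along these indices, and (4.2) gives $s^l\to s(\mu_*)$. By strictness, $x^{l+1}$ eventually has the required pattern. Since there are only $N$ patterns to consider, the proof is complete. □

For the $Q$-lasso, replace $b-Ax$ by $P_QAx-Ax$ in the definitions of $V$ and $s_t$. The operator $V$ is again nonexpansive for admissible $\lambda$ [5].

**Theorem 4.2** *The pattern bounds in Proposition* 3.1(i) *and* (iii) *hold for every nonempty closed convex set $Q$. The lower bounds in Theorems* 3.3, 3.4 *and* 3.6 *hold with $Q$ a Euclidean ball of sufficiently small positive radius.*

*Proof* The proofs of Lemma 2.2 and Proposition 3.1(i) use only that the residual belongs to $\mathbb R^m$. The proof of Proposition 3.1(iii) uses, in addition, only the convexity of the objective. So these results carry over.

For the lower bounds, take one of the lasso examples, and let $Q$ be the ball of radius $\varepsilon$ about $b$. The two proximal-gradient operators differ by at most $\lambda\|A\|\varepsilon$ at every point. By (1.2), the two curves differ by at most $\lambda\|A\|\varepsilon/t$ at $t$. For small $\varepsilon$, each of the finitely many strict patterns is preserved. □

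## 5 Conclusion

1. For the lasso with an affine contraction and a constant step size, the continuity result of [5] improves to piecewise rationality with $O(n^d)$ breakpoints for fixed $d$. The exponent is optimal for the zero, constant and bounded-rank affine contractions considered above.

2. For $m\ge n$, the elastic net path in the ridge parameter has exactly $3^{n-1}$ sign patterns in the worst case. This is the counterpart of the value $(3^n+1)/2$ found in [9] for the lasso path. With a constant contraction, all $3^n$ patterns can occur.

3. These are worst-case results, obtained from badly scaled data. We have not determined the leading constants for fixed $m$, or the exact maximum number of breakpoints for $m\ge n$.

## References

1. Tibshirani, R: Regression shrinkage and selection via the lasso. J. R. Stat. Soc., Ser. B **58**, 267-288 (1996)
2. Alghamdi, MA, Alghamdi, MA, Shahzad, N, Xu, HK: Properties and iterative methods for the Q-lasso. Abstr. Appl. Anal. **2013**, Article ID 250943 (2013)
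3. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
4. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
5. Tian, M, Gong, JY: Strong convergence of a modified proximal algorithm for solving the lasso. J. Inequal. Appl. (2015)
6. Efron, B, Hastie, T, Johnstone, I, Tibshirani, R: Least angle regression. Ann. Stat. **32**, 407-499 (2004)
7. Zou, H, Hastie, T: Regularization and variable selection via the elastic net. J. R. Stat. Soc., Ser. B **67**, 301-320 (2005)
8. De Mol, C, De Vito, E, Rosasco, L: Elastic-net regularization in learning theory. J. Complex. **25**, 201-230 (2009)
9. Mairal, J, Yu, B: Complexity analysis of the lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning (2012). arXiv:1205.0079
10. Gärtner, B, Jaggi, M, Maria, C: An exponential lower bound on the complexity of regularization paths. J. Comput. Geom. **3**, 168-195 (2012)
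11. Balcan, MF, Khodak, M, Sharma, D, Talwalkar, A: Provably tuning the ElasticNet across instances. In: Advances in Neural Information Processing Systems 35 (2022). arXiv:2207.10199
12. Klee, V, Minty, GJ: How good is the simplex algorithm? In: Inequalities III, pp. 159-175. Academic Press, New York (1972)
13. Montúfar, G, Pascanu, R, Cho, K, Bengio, Y: On the number of linear regions of deep neural networks. In: Advances in Neural Information Processing Systems 27 (2014)
14. Telgarsky, M: Benefits of depth in neural networks. In: Proceedings of the 29th Conference on Learning Theory, pp. 1517-1539 (2016)
15. McMullen, P: The maximum numbers of faces of a convex polytope. Mathematika **17**, 179-184 (1970)
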